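\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\bfa}{{\bf a}}
\newcommand{\bfu}{{\bf u}}
\newcommand{\bfv}{{\bf v}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Thresholds for Reconstructing Random Sequences from Poisson $k$-mer Counts in One or Several Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequencing a mixture of genomes reveals which $k$-mers are present and how often each was read. Since genomes differ in abundance, these counts can resolve repeats. We determine how much they help when $m=n^\alpha$ independent uniform binary sequences of length $n$ are observed through Poisson counts of error-free $k$-mers, with $k=\beta\log n$. Suppose the abundance vectors are i.i.d., bounded above and below, and have a bounded density, and that the depth is subpolynomial but at least $\log^3 n$. Then the threshold for reconstructing almost all sequences is $\beta=\max(2,\alpha+\frac32)$ with one sample and $\beta=\max(2,\alpha+1)$ with two or more, against $\beta=\alpha+2$ with equal abundances. Above the threshold a polynomial-time algorithm succeeds. Below it, every list of polynomial size misses almost all sequences. We also find the threshold for every polynomial depth and contig length and, at subpolynomial depth, the threshold for reconstructing all sequences exactly.
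\end{abstract}

\section{Introduction}

In metagenomics and RNA-seq, many sequences must be assembled from one pool of short substrings. Levick and Shomorony \cite{LS} modeled this task with $m=n^\alpha$ random binary sources of length $n$, observed through the set of their $k$-mers, where $k=\beta\log n$. They proved that the set determines the sources if $\beta>\max(2\alpha+1,\alpha+2)$, and that it does not reliably do so if $\beta<\max(2\alpha+1,\alpha+\frac32)$. As future work, they proposed observing a random number of copies of each $k$-mer.

These copy numbers are informative, because the sources in a real mixture have different abundances. Assemblers use them to choose between branches of the de Bruijn graph, and practitioners often sequence several samples in which the same organisms occur in different proportions. However, counts are noisy, and in a large mixture many sources have nearly the same abundance. How much shorter can the substrings be when counts are used? Is it better to sequence one sample more deeply or to add another?

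We answer both questions for random sources and Poisson counts. Table~\ref{tab} gives the thresholds at subpolynomial depth. For $\alpha\ge1$, one sample lowers the threshold for recovering almost all sources from $\alpha+2$ to $\alpha+\frac32$. A second sample lowers it to $\alpha+1$, which is the counting bound $2^k\approx mn$, and no fixed number of samples does better. A single sample reaches this bound only at depth $n^{1-o(1)}$.

\begin{table}[b]
\centering
\caption{Thresholds for $\beta$ at depth $\log^3 n\le\rho\le n^{o(1)}$. The last two rows assume abundances with a bounded density on $[1,A]^d$.}
\label{tab}
\begin{tabular}{@{}lcc@{}}
\toprule
 & almost all sources & all sources\\
\midrule
equal abundances & $\alpha+2$ & $\max(\alpha+2,2\alpha+1)$\\[2pt]
$d=1$ sample & $\max(2,\alpha+\frac32)$ & $\max(2+\frac\alpha2,2\alpha+\frac12)$\\[2pt]
$d\ge2$ samples & $\max(2,\alpha+1)$ & $\max(2+\frac\alpha2,2\alpha)$\\
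\bottomrule
\end{tabular}
\end{table}

We also determine how long the recoverable contigs are. For $\beta>\alpha+1$, the graph branches about once every $\ell_0=2^k/(mn)$ edges. At depth $\rho$, the optimal contig length is, up to factors $n^{o(1)}$,
\[
\min(n,\ell_0),\qquad \min(n,\tfrac{2^k}{n},\rho\ell_0^2),\qquad \min(n,\tfrac{2^k}{n})
\]
with equal abundances, one sample, and two samples, respectively. Thus one sample squares the length limit imposed by the other sources, and two samples remove it.

The number two arises as follows. With $d$ samples, a walk that strays onto a random wrong source goes unnoticed for $t$ edges with probability about $(\rho t)^{-d/2}$. Wrong walks die out if the sum of these probabilities over $t$ is smaller than $\ell_0$. This sum grows polynomially for $d=1$, but only logarithmically for $d=2$. The matching outer bound comes from a compression argument in which many sources are rearranged at once.

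\noindent{\bf Related work:}
For one sequence, the rearrangements that preserve the $k$-mers go back to Ukkonen \cite{Ukk}, and the threshold $\beta=2$ is due to \cite{DFS,AMRW}; see \cite{MBT} for sampled reads and \cite{partial} for partial assembly. Herring \cite{Her} gave bounds for many random sequences, which \cite{LS} improved for uniform binary sources. A coded version is studied in \cite{YMY}. None of these results uses differences in abundance.

The closest theory that does is that of Kannan et al.\ \cite{Shannon}, who showed that differing abundances make transcripts reconstructible by sparse flow decomposition. Our question is quantitative: how many sources can be separated when the counts have sampling noise? In practice, coverage guides assemblers such as \cite{MetaVelvet,metaSPAdes}, and coverage across samples is used to bin contigs \cite{Alb} and resolve strains \cite{STRONG}. We know of no earlier thresholds on $k$ for this use of noisy counts. Our decoder combines two classical ideas, sequential decoding \cite{Fano} and testing a signal for constancy on all intervals at once \cite{FMS}.

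\section{Problem Setting and Main Results}

Let $\x_1,\dots,\x_m$ be independent and uniform on $\{0,1\}^n$, and let $\X$ be their multiset. We take $m=\lceil n^\alpha\rceil$ and $k=\lceil\beta\log n\rceil$ for constants $\alpha,\beta>0$, with logarithms in base $2$. As in \cite{LS}, we write $\x(p)=\x[p:p+k-1]$, and the observed substrings have length $k+1$.

There is a fixed number $d$ of samples. Source $i$ has an abundance vector $\bfa_i=(a_{i1},\dots,a_{id})$. These vectors are i.i.d.\ from a fixed law $\mu$ on $[1,A]^d$, independently of the sources. In sample $l$, each substring $\x_i[p:p+k]$ is read an independent ${\rm Poisson}(\rho a_{il})$ number of times. The decoder sees only the total count $N_l(e)$ of each word $e\in\{0,1\}^{k+1}$ in each sample. Throughout, the depth satisfies
\[
\rho=n^{\gamma+o(1)}\ \text{ for a constant }\gamma\ge0,\qquad \rho\ge\log^3 n .
\]
We use the maximum norm for abundance vectors.

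\begin{definition}
The law $\mu$ has \emph{dimension} $s\ge0$ if there is a constant $C_0$ such that, for all $\delta\in(0,1]$, every ball of radius $\delta$ has mass at most $C_0\delta^s$, and the support can be split into at most $C_0\delta^{-s}$ cells of diameter at most $\delta$.
\end{definition}

Equal abundances have dimension $0$, and a bounded density on $[1,A]^d$ has dimension $d$. Sequencing the same sample again does not raise the dimension.

Fix $\tau\in(0,1]$ and a contig length $L=\lceil n^\tau\rceil$. The sources have $m(n-L+1)$ \emph{windows} $\x_i[p:p+L-1]$. The \emph{recall} of a list of length-$L$ strings is the fraction of windows that appear in it.

\begin{definition}
The pair $(\alpha,\beta)$ is \emph{$\tau$-feasible} if some decoder outputs at most $m(n-L+1)$ strings and has expected recall tending to $1$.
\end{definition}

For $\tau=1$, this asks for at most $m$ strings that include almost all sources.

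\begin{theorem}\label{thm:main}
Let $\mu$ have dimension $s$, and set
\[
\beta^*=\max\Big(\alpha+1,\ 1+\tau,\ \alpha+1+\tau-\frac{s(\gamma+\tau)}2\Big).
\]
\begin{itemize}
\item If $\beta>\beta^*$, then $(\alpha,\beta)$ is $\tau$-feasible, by a polynomial-time decoder that knows only $n,m,k,L,\rho$.
\item If $\beta<\beta^*$ and $C$ is any constant, every decoder that outputs at most $n^C$ strings has expected recall tending to $0$, even if it is told $\bfa_1,\dots,\bfa_m$.
\end{itemize}
\end{theorem}

Our second result uses the criterion of \cite{LS}, under which no source may be lost.

\begin{theorem}\label{thm:exact}
Let $\gamma=0$, let $\mu$ have dimension $s$, and set $\bar s=\min(s,2)$ and
\[
\beta^\circ=\max\Big(2+\frac\alpha2,\ \alpha+2-\frac{\bar s}2,\ 2\alpha+1-\frac{\bar s}2\Big).
\]
\begin{itemize}
\item If $\beta>\beta^\circ$, some decoder outputs $\X$ with probability $1-o(1)$.
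\item If $\beta<\beta^\circ$, every decoder fails to output $\X$ with probability at least $\frac12-o(1)$.
\end{itemize}
\end{theorem}

We make no claim about running time in Theorem~\ref{thm:exact}. The counts reveal the set of $(k+1)$-mers with high probability, so Theorem~\ref{thm:main} with $s=0$ and $\tau=1$ also shows that the set model is infeasible for $\beta<\alpha+2$. As a by-product, the inner bound of \cite{LS} is therefore tight.

Section~\ref{sec:flat} introduces the test used by both decoders. Sections~\ref{sec:inner} and~\ref{sec:outer} prove the two parts of Theorem~\ref{thm:main}, and Section~\ref{sec:exact} proves Theorem~\ref{thm:exact}. We always take $n$ to be large.

\section{Flat Walks}\label{sec:flat}

Assume $\beta>\alpha+1$, so that $\theta:=mn2^{-k}=n^{-\Omega(1)}$. Let $G$ be the de Bruijn graph whose edges are the words $e$ with $N_1(e)>0$. We identify a walk in $G$ with the string $\y$ that it spells. Its $c$th node is $\y(c)$ and its $c$th edge is $\y[c:c+k]$.

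To estimate abundance along a walk $W$, we must first discard repeated edges, whose counts are too high. Keep the edges of $W$ on which $N_1$ is within $\rho/2$ of its minimum over $W$. Let $\hat\bfa(W)$ be the average of $(N_1(e),\dots,N_d(e))/\rho$ over these edges. Put
\[
B=k^2,\qquad r(t)=\frac{\log n}{\sqrt{\rho t}} .
\]

\begin{lemma}\label{lem:good}
If $\beta>\alpha+1$, the following event $\G$ has probability $1-o(1)$. Every count is within $\rho/10$ of its conditional mean. Moreover, $\|\hat\bfa(W)-\bfa_i\|\le r(t)$ for every $i$ and every subwalk $W$ of $\x_i$ with $t\ge B$ edges.
\end{lemma}

Appendix~\ref{app:good} contains the proof. On $\G$, the edges of $G$ are exactly the $(k+1)$-mers of the sources.

\begin{definition}
A walk is \emph{flat} if any two of its subwalks $W,W'$, with $t,t'\ge B$ edges, satisfy
\[
\|\hat\bfa(W)-\hat\bfa(W')\|\le r(t)+r(t').
\]
\end{definition}

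Flatness can be tested in polynomial time and passes to subwalks. On $\G$, every source is flat.

\section{Inner Bound}\label{sec:inner}

Let $\beta>\beta^*$. The decoder runs a search from every node of $G$ if $\tau<1$, and from every node of in-degree zero if $\tau=1$. The search enumerates, depth first, the flat walks from that node with at most $L-k$ edges. It gives up if there are more than $n^2$. If it finishes and finds exactly one with $L-k$ edges, that walk is listed. Finally, the list is cut to the permitted size. This takes polynomial time.

\subsection{Parsing a walk}

A \emph{track} is a pair $(i,f)$ of a source and an integer offset. It \emph{carries} node $c$ of a walk $\y$ if $\y(c)=\x_i(c+f)$. It carries edge $c$ if $\y[c:c+k]=\x_i[c+f:c+f+k]$. All indices must be in range.

Given a track $(i_1,f_1)$ that carries node $1$, we \emph{parse} $\y$ as follows. Stay on the current track $(i,f)$ as long as it carries the next edge. At the first edge $c$ that it does not carry, \emph{switch} to the lexicographically first track $(i',f')$ that does. Both tracks carry node $c$, so a switch at time $c$ yields the equation
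\begin{equation}\label{eq:switch}
\x_i(c+f)=\x_{i'}(c+f').
\end{equation}
The old track disagrees with $\y$, or has run out, at symbol $c+k$. Therefore:
\begin{itemize}
\item[(N)] A track left at time $c$ carries none of the edges $c,\dots,c+k$, so it is not entered at those times.
\end{itemize}
The switches cut $\y$ into \emph{segments}, and we measure their lengths in edges. A switch into a source that has already been used, possibly the current one, is a \emph{revisit}.

\begin{lemma}\label{lem:one}
Fix the tracks and times of $j$ successive switches, subject to (N), such that only the last may be a revisit. Their equations \eqref{eq:switch} hold with probability $2^{-jk}$.
\end{lemma}

\begin{IEEEproof}
Take the symbol positions of the sources as vertices, and draw a \emph{link} for each of the $jk$ required equalities. It suffices to show that the links form a forest.

Let $(i_v,f_v)$ be the track on which source $i_v$ is first used, and place $\x_{i_v}[z+f_v]$ in \emph{column} $z$. A switch into a new source attaches $k$ new vertices, each by a link inside one column. These links form a forest. Consequently:
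\begin{itemize}
\item[(F)] If the links from revisits form a forest when viewed as links between columns, then all links together form a forest.
\end{itemize}
Indeed, a cycle would project to a nonempty closed walk on columns that uses no link twice.

Suppose the revisit enters $(i_u,f_u+\Delta)$ at time $c$. If $\Delta\ne0$, its links join columns $z$ and $z+\Delta$ for $c\le z<c+k$, and (F) applies. If $\Delta=0$, then by (N) the $k$-mer entered lies to the right of all linked symbols of that source. The revisit again attaches $k$ new vertices.
\end{IEEEproof}

\subsection{Counting flat walks}

Suppose $\G$ holds and a flat walk has segments of lengths $t_1,\dots,t_q\in[0,L]$ on distinct sources $i_1,\dots,i_q$. Let $*$ index the first longest segment. By the triangle inequality,
\begin{equation}\label{eq:compat}
\|\bfa_{i_v}-\bfa_{i_*}\|\le4r(t_v)\quad\text{whenever }t_v\ge B.
\end{equation}
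For fixed indices and lengths, \eqref{eq:compat} is independent of the switch equations. Its probability is at most $\prod_{v\ne*}\phi(t_v)$, where $\phi(t)=1$ for $t<B$ and $\phi(t)=C_0(4r(t))^s$ otherwise. Define
\begin{equation}\label{eq:eta}
\eta=\theta\sum_{t=0}^L\phi(t)=\theta\, n^{\max(0,\ \tau-s(\gamma+\tau)/2)+o(1)} .
\end{equation}
Since $\beta>\beta^*$, we have $\eta=n^{-\Omega(1)}$.

Fix the first track. A switch into a new source at a given time can choose among at most $mn$ tracks, and it costs a factor $2^{-k}$. Hence, in a union bound, the sum over the other $q-1$ tracks and all $q$ lengths contributes at most
\begin{equation}\label{eq:sum}
q(L+1)\eta^{q-1}.
\end{equation}
Here $q(L+1)$ counts the choices of $*$ and $t_*$. If the total length is prescribed, then $t_*$ is determined and the bound becomes $q\eta^{q-1}$.

Now fix a window $\x_i[p:p+L-1]$. Parse all flat walks from $\x_i(p)$ with at most $L-k$ edges, starting on track $(i,p-1)$. A first revisit after $q$ segments can enter at most $qn$ tracks. So the probability that $\G$ holds and one of these walks has a revisit is at most
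\[
\sum_{q\ge1}q(L+1)\eta^{q-1}\cdot qn2^{-k}=O(n^{1+\tau-\beta})=o(1).
\]
The probability that $\G$ holds and one of them has $L-k$ edges, at least one switch, and no revisit is at most
\[
\sum_{q\ge2}q\eta^{q-1}=o(1).
\]
A parse determines its walk, so \eqref{eq:sum} also shows that the expected number of these walks without a revisit, counted on $\G$, is $O(L)$. By Markov's inequality, the search gives up with probability $o(1)$. The window itself is flat on $\G$. Thus the search from $\x_i(p)$ returns the window with probability $1-o(1)$, uniformly in $i$ and $p$.

If $\tau<1$, at most $mn$ strings are listed, so cutting the list removes only $o(mn)$ of them. This loses $o(1)$ in recall, because a given window equals another one with probability at most $\theta$. If $\tau=1$, then on $\G$ only first nodes of sources have in-degree zero, so no cut is needed. Also, $\x_i(1)$ has in-degree zero unless it occurs elsewhere, which has probability at most $\theta$. This proves the first part of Theorem~\ref{thm:main}.

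\section{Outer Bound}\label{sec:outer}

Let $\beta<\beta^*$. We condition on the abundances and on any randomness of the decoder. All bounds below are uniform in both.

Cut every source into $\lfloor n/b\rfloor$ consecutive \emph{blocks} of a length $b=o(L)$ chosen below. A block is \emph{found} if it is a substring of a listed string. Each window contains at least $L/b-2$ blocks. Each block lies in at most $\min(L,n-L+1)\le2L(n-L+1)/n$ windows. Hence the recall is at most $2+o(1)$ times the fraction of found blocks, and it suffices to show that this fraction has vanishing expectation. Fix $\eps>0$.

\subsection{Below the counting bound}

Suppose $\beta<\alpha+1$, and take $b=k^2$. With high probability no count exceeds $2A\rho mn$. This leaves $2^{O(2^k\log n)}=2^{o(mn)}$ possible lists. A fixed list finds a fraction at least $\eps$ of the $M_0=m\lfloor n/b\rfloor$ blocks with probability at most
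\[
2^{M_0}\big(n^{C+1}2^{-b}\big)^{\eps M_0}=2^{-\Omega(\eps mn)} .
\]
A union bound over lists settles this case.

\subsection{Groups of similar abundance}

Suppose now that $\alpha+1\le\beta<\beta^*$. There is a $\sigma$ with $0<\sigma<\min(\tau,\beta/2)$ such that
\[
\text{(a)}\ \beta<1+\sigma\quad\text{or}\quad
\text{(b)}\ \beta<\alpha+1+\sigma-\tfrac{s(\gamma+\sigma)}2 .
\]
Indeed, if $\beta<1+\tau$, then $\beta-1<\min(\tau,\beta/2)$ and we can arrange (a). Otherwise $\beta\ge2\tau$, and a value slightly below $\tau$ satisfies (b). Set
\begin{align*}
h&=\lfloor n^\sigma\rfloor, & b&=Kh(k+1)=n^{\sigma+o(1)},\\
K&=\lceil\log^2n\rceil, & M&=\lceil 2^kh^{-2}\log n\rceil=n^{\beta-2\sigma+o(1)},
\end{align*}
and $\delta=(\rho b)^{-1/2}$.

We form disjoint \emph{groups} of $M$ blocks whose abundances differ by at most $\delta$. In case (a), we group blocks of the same source. The fraction of blocks left over is $O(Mb/n)=o(1)$. In case (b), we split the support of $\mu$ into cells of diameter at most $\delta$ and group blocks of the same cell. The fraction left over is $O(\delta^{-s}Mb/(mn))=o(1)$. It remains to show that, in a fixed group, the probability of finding $\eps M$ or more blocks is $o(1)$.

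\subsection{Every large set of blocks can be rearranged}

\begin{lemma}\label{lem:birthday}
Take two independent sequences of $J\le2^k$ i.i.d.\ uniform words in $\{0,1\}^{k+1}$. They have no word in common with probability at most $\exp(-J^2/2^{k+3})$.
\end{lemma}

\begin{IEEEproof}
Let $\lambda=J/2^{k+1}$. If the first sequence has $D$ distinct words, the second avoids them with probability at most $e^{-\lambda D}$. Each word of the first is new with conditional probability at least $1/2$. Thus
$\mathbb E e^{-\lambda D}\le\big(\frac{1+e^{-\lambda}}2\big)^J\le e^{-\lambda J/4}$.
\end{IEEEproof}

Divide each block into $K$ consecutive \emph{layers}, each made of $h$ disjoint \emph{slots} of length $k+1$. Two blocks \emph{cross} in a layer if, for some $k$-mer $\bfv$, one has a slot $\bfv0$ and the other a slot $\bfv1$ in that layer. A tuple of $u$ blocks is \emph{rich} if every layer has at least $u/4$ disjoint crossing pairs.

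\begin{lemma}\label{lem:rich}
With probability $1-o(1)$, every set of at least $\eps M$ blocks of the group is rich.
\end{lemma}

\begin{IEEEproof}
If some such set is not rich, a maximal matching of crossing pairs in some layer leaves at least $\eps M/2$ blocks unmatched. Then there are two disjoint sets of $\lfloor\eps M/4\rfloor$ blocks with no crossing between them in that layer. Flip the last symbol of each slot in one of the sets, and apply Lemma~\ref{lem:birthday} with $J=h\lfloor\eps M/4\rfloor\le2^k$. A union bound gives probability at most $K3^M\exp(-\Omega(\eps^2M\log n))=o(1)$.
\end{IEEEproof}

The \emph{spectrum} of a tuple of strings is the multiset of all their $(k+1)$-mers.

\begin{lemma}\label{lem:spectra}
Rich $u$-tuples of blocks have at most $2^{ub-Ku/4}(ub)^u$ different spectra.
\end{lemma}

\begin{IEEEproof}
Given a rich tuple, select at least $u/4$ disjoint crossing pairs in each layer, together with the slots that witness them. Exchanging the tails of two strings after a common $k$-mer preserves the spectrum. For any subset of the selected crossings, perform these exchanges, working from the last layer to the first. In this order the slots still to be used do not move. The result is a $u$-tuple of strings of total length $ub$, although their individual lengths may have changed.

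Different subsets give different tuples. To see this, take a crossing on which they differ, in the earliest possible layer. A resulting string that enters this layer through one of the two blocks is the same under both subsets up to the end of $\bfv$, and its next symbol differs.

Thus each spectrum in question belongs to at least $2^{Ku/4}$ tuples of total length $ub$. There are at most $2^{ub}(ub)^u$ such tuples in all.
\end{IEEEproof}

\subsection{Compression}

Let $\E$ be the event that the found blocks of the group number at least $\eps M$ and form a rich tuple. By Lemma~\ref{lem:rich}, we need only show that $\mathbb P(\E)=o(1)$, where $\mathbb P$ is the joint law of sources and counts.

Let $\mathbb Q$ be the law in which all substrings lying inside a block of the group are read with one common abundance vector, that of the group's first block. In nats, $D({\rm Poi}(\lambda)\|{\rm Poi}(\lambda'))\le(\lambda-\lambda')^2/\lambda'$. Therefore
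\begin{equation}\label{eq:KL}
D(\mathbb P\|\mathbb Q)\le dMb\rho\delta^2=dM .
\end{equation}
Under $\mathbb Q$, the law of the counts depends on the group only through its spectrum and its \emph{borders}, meaning the first and last $k$ symbols of each block. So we can realize the list as a function of the spectrum, the borders, and a random variable $U$ independent of the group.

Fix $U$. On $\E$, the $Mb$ symbols of the group are determined by the following data:
\begin{itemize}
\item the set $S$ of found blocks, say of size $u$;
\item the $(M-u)b$ symbols of the other blocks;
\item the $2kM$ border symbols;
\item the spectrum of the blocks in $S$;
\item for each block in $S$, one of at most $n^{C+1}$ locations in the list.
\end{itemize}
Indeed, the first four items determine the list, and the last then gives the blocks in $S$. The symbols are uniform, so Lemma~\ref{lem:spectra} yields
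\[
\mathbb Q(\E)\le2^{M+2kM}(Mbn^{C+1})^M2^{-\eps KM/4}\le2^{-\eps KM/8}.
\]
By data processing and \eqref{eq:KL},
\[
\mathbb P(\E)\le\frac{D(\mathbb P\|\mathbb Q)+\ln2}{\ln(1/\mathbb Q(\E))}=O\Big(\frac1{\eps K}\Big)=o(1).
\]
Since $\eps$ was arbitrary, Theorem~\ref{thm:main} is proved.

\section{Exact Reconstruction}\label{sec:exact}

In this section $\gamma=0$ and $L=n$, so \eqref{eq:eta} reads $\eta=n^{\alpha+2-\bar s/2-\beta+o(1)}$.

\subsection{Inner bound}

If $\beta>\beta^\circ$, each of the quantities
\begin{equation}\label{eq:small}
\theta\le\eta,\qquad m^22^{-k}\le m\eta/n,\qquad mn^42^{-2k}
\end{equation}
is $n^{-\Omega(1)}$. In particular, with high probability no $k$-mer is both the first node of a source and the last node of a source. Consider the imbalance
\[
N_1(\bfv0)+N_1(\bfv1)-N_1(0\bfv)-N_1(1\bfv).
\]
Its conditional mean is then at least $\rho$ at first nodes, at most $-\rho$ at last nodes, and zero elsewhere. On $\G$ its error is at most $0.4\rho$, so the decoder can identify the first and last nodes. It outputs all flat walks with $n-k$ edges from a first node to a last node. All sources are output, and they are distinct with high probability. We must exclude an output $\y\notin\X$.

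Append an end marker to $\y$ and to every source, and parse $\y$ from a track $(i_1,0)$ that carries its first node. There are at most $m$ choices of $i_1$. The extra edge containing the marker is carried by some track, and only by tracks of offset $0$. We do not count this edge in segment lengths. Property (N) still holds, and the marker appears in no switch equation. As $\y\notin\X$, there is at least one switch. We bound each possible form of the parse on $\G$.

\emph{No revisit.} The total length and the last offset are prescribed, and the latter saves a factor $n$. The probability is at most $(m/n)\sum_{q\ge2}q\eta^{q-1}=o(1)$.

Otherwise, let the first revisit follow $q$ segments on tracks $(i_v,f_v)$, and let it enter $(i_u,f_u+\Delta)$ at time $c$. We call $i_1,\dots,i_q$ the \emph{early} sources.

\emph{A small shift.} By Lemma~\ref{lem:one} and \eqref{eq:sum}, the case $|\Delta|\le4k$ has probability at most
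\begin{equation}\label{eq:shift}
m\sum_{q\ge1}q(n+1)\eta^{q-1}\cdot q(8k+1)2^{-k}=O(k\theta).
\end{equation}

From now on $|\Delta|>4k$. The walk might use the same repeat many times, so we skip part of it. Call the tracks $(i_v,f_v+g\Delta)$ with $v\le q$ and integer $g\ge1$ \emph{shifted}. Let $c^*-1\ge c$ be the last edge of $\y$ carried by any shifted track, and fix such a track $(i_v,f_v+g\Delta)$.

\emph{A shifted track carries the marker.} Then $f_v=-g\Delta$, so $\Delta$ divides one of at most $q$ nonzero integers of absolute value below $n$. By the divisor bound, there are at most $qn^{o(1)}$ choices of $\Delta$. As in \eqref{eq:shift}, the probability is at most $\theta n^{o(1)}$.

In the remaining cases we resume the parse with a switch out of $(i_v,f_v+g\Delta)$ at time $c^*$. We follow it through $q'\ge0$ distinct sources that are not early, which we call \emph{late}. We stop when $\y$ ends, or at a \emph{second revisit}, meaning a switch into an early source or a late source already used. Offsets lie in $(-n,n)$, so $|g\Delta|<2n$. Hence $(u,v,\Delta,g)$ has $O(q^2n\log n)$ possible values.

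\begin{lemma}\label{lem:two}
Fix the tracks and times of the switches up to time $c$ and of the resumed parse. Assume that they obey (N), that $|\Delta|>4k$, and that the resumed parse enters no shifted track. If there are $j$ switches in all, their equations hold with probability $2^{-jk}$.
\end{lemma}

We prove this in Appendix~\ref{app:two}. The bound \eqref{eq:sum} applies to the $\bar q=q+q'$ segments on early and late sources.

\emph{The walk ends on a late source.} The late segment lengths determine $c^*$, and the last offset is $0$. The probability is at most
\[
m\sum_{q,q'}\frac{\bar q(n+1)\eta^{\bar q-1}}{n}\cdot\frac{O(q^2n\log n)}{2^k}=O(\theta\log n).
\]

\emph{There is a second revisit.} There are at most $n$ choices of $c^*$, and at most $\bar qn$ choices of the track entered. The probability is at most
\[
m\sum_{q,q'}\bar q(n+1)\eta^{\bar q-1}\cdot\frac{O(q^2n\log n)}{2^k}\cdot\frac{\bar qn^2}{2^k},
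\]
which is $O(mn^42^{-2k}\log n)$.

By \eqref{eq:small}, all these bounds vanish. This proves the first part of Theorem~\ref{thm:exact}.

\subsection{Outer bound}

Let $\beta<\beta^\circ$, and condition on the abundances. By Theorem~\ref{thm:main}, we may assume $\beta\ge\max(2,\alpha+2-\bar s/2)$. Two cases remain.

\emph{Case $\beta<2+\alpha/2$.} We use interleaved repeats \cite{Ukk}. Take four consecutive parts of a source, each with $J=\lfloor n/(4k+4)\rfloor$ slots. By Lemma~\ref{lem:birthday}, with probability at least $n^{4-2\beta-o(1)}$ they contain slots of the forms $\bfu0,\bfv0,\bfu1,\bfv1$, respectively. Exchanging the two subwalks from $\bfu$ to $\bfv$ then gives a different string with the same spectrum. Since $\alpha+4-2\beta>0$, this happens for some source with high probability.

Now reveal the spectrum of every source. The counts give no further information, and the sources are independent and uniform among strings with those spectra. So the decoder succeeds with probability at most $\frac12+o(1)$.

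\emph{Case $\beta<2\alpha+1-\bar s/2$.} Here $\alpha>1$. We apply the prefix exchange of \cite{Her,LS} to sources of similar abundance. Let $\ell=\lfloor n/2\rfloor$ if $s<2$, and $\ell=k+1$ otherwise. For a small $\eps>0$, put $\delta=n^{-\eps}\ell^{-1/2}$, and split the support of $\mu$ into at most $Z=\lceil C_0\delta^{-s}\rceil$ cells of diameter at most $\delta$. Then $J=\lfloor m/(4Z)\rfloor$ tends to infinity, and $J\le2^k$. We can form at least $Z$ disjoint sets of $2J$ sources, each within one cell.

Mark $h=\lfloor\ell/(k+1)\rfloor$ disjoint slots in the first $\ell$ positions. A \emph{fork} consists of a cell, a slot and a $k$-mer $\bfv$ such that two sources of the cell show $0\bfv$ and $1\bfv$ in that slot. By Lemma~\ref{lem:birthday}, the probability that there is no fork is at most
\[
\exp(-ZhJ^2/2^{k+3})=\exp\big(-n^{2\alpha+1-\bar s/2-\beta-s\eps+o(1)}\big),
\]
which is $o(1)$ for small $\eps$.

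Let $X$ be the ordered tuple of sources. Take its first fork in a fixed order, and choose uniformly a pair of sources that witnesses it. Exchange their prefixes up to and including the first symbol of the slot, and call the result $X'$. If there is no fork, let $X'=X$. At every position, the exchange preserves the multiset of $(k+1)$-mers of the cell. Thus the forks and their numbers of witnesses are unchanged, and exchanging the same pair again restores $X$. The move is therefore symmetric, and $X'$ is also uniform.

With high probability a fork exists and the second halves of the sources are distinct, in which case $X$ and $X'$ give different multisets. Their count distributions have divergence at most $2d\ell\rho\delta^2=o(1)$, and hence total variation distance $o(1)$. The probabilities of success on $X$ and on $X'$ then sum to at most $1+o(1)$. Averaging completes the proof of Theorem~\ref{thm:exact}.

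\section{Concluding Remarks}

In this model, the value of $k$-mer counts is governed by the dimension of the abundance law. Dimension two is critical. From there on, almost all sources can be recovered as soon as $k$ exceeds both the single-sequence threshold $2\log n$ and the counting bound $\log(mn)$ by an arbitrarily small constant factor. This gives an information-theoretic reason to divide a sequencing budget between samples of different composition.

Our proofs use independent uniform sources and error-free reads, and they do not treat the boundaries $\beta=\beta^*$ and $\beta=\beta^\circ$. Read errors and related strains, which share long substrings, need further ideas. It is also open whether the whole region of Theorem~\ref{thm:exact} can be attained in polynomial time.

\appendices

\section{Proof of Lemma~\ref{lem:good}}\label{app:good}

Let $R$ be a large constant. We use the standard bound
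\begin{equation}\label{eq:poi}
\Pr(|{\rm Poi}(\lambda)-\lambda|\ge z)\le2\exp\Big(-\frac{z^2}{2(\lambda+z)}\Big).
\end{equation}

\emph{Single counts.} A word with $R(k+1)$ occurrences has $R$ disjoint ones. The probability that such a word exists is at most $2^{k+1}\theta^R=o(1)$. If none exists, every count has mean $O(\rho k)$. By \eqref{eq:poi}, a count then deviates by $\rho/10$ with probability $\exp(-\Omega(\log^2n))$. A union bound gives the first assertion.

\emph{Repeated edges are sparse.} Call an edge \emph{unique} if it occurs exactly once in the sources. We claim that, with high probability, at least half of any $B$ consecutive edges of a source are unique.

A run that violates this contains $2R$ disjoint edges, each with another occurrence. For at least $R$ of them that occurrence is disjoint from the run, or for at least $R$ of them it overlaps the run. Fix the run and the $R$ edges. The first alternative has probability at most $\theta^R$, as we see by conditioning on all symbols outside the run. In the second, there are at most $(B+2k)^R$ choices of the other occurrences. Each of $R(k+1)$ distinct symbols must equal a symbol at another position, which imposes at least $Rk/2$ independent equalities. So the claim fails with probability at most
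\[
mnB^R\big(\theta^R+(B+2k)^R2^{-Rk/2}\big)=o(1).
\]

\emph{The estimate.} Let $W$ be a subwalk of $\x_i$ with $t\ge B$ edges. By the claim, it has $u\ge t/4$ unique edges. These have $|N_1(e)-\rho a_{i1}|\le\rho/10$, while its other edges have $N_1(e)\ge\rho a_{i1}+0.9\rho$. Hence $\hat\bfa(W)$ averages over exactly the unique edges.

Given the sources and abundances, the total count of those edges in sample $l$ is Poisson with mean $\rho ua_{il}$. By \eqref{eq:poi}, it deviates by $\rho ur(t)$ with probability at most $2\exp(-\log^2n/(16A))$. A union bound over at most $dmn^2$ choices finishes the proof.

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}

As in Lemma~\ref{lem:one}, we show that the links form a forest. Early sources keep their columns. For a late source first used on track $(i,f)$, place $\x_i[z+f]$ in column $z+g\Delta$. Every switch into a new source again attaches new vertices by links inside columns, so (F) remains valid. The first revisit joins columns $z$ and $z+\Delta$ for $c\le z<c+k$. If there is no second revisit, (F) finishes the proof. Otherwise let it occur at time $c'\ge c^*>c$.

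\emph{It enters a late source.} By the proof of Lemma~\ref{lem:one}, the links among early sources form a forest, and so do those among late sources. These forests are joined only by the $k$ links of the switch at $c^*$. The early ends of those links lie in $k$ consecutive columns. Each early component occupies one residue class of columns modulo $|\Delta|>4k$, so it meets at most one joining link. No cycle is created.

\emph{It enters an early source $i_w$.} Write the track entered as $(i_w,f_w+g\Delta+\Delta')$. The links of the second revisit then shift columns by $\Delta'$.

Suppose first that $\Delta'\notin\{0,\Delta,-\Delta\}$. On columns, the first revisit matches an interval $I$ with $I+|\Delta|$, and the second joins an interval $I'$ to $I'+|\Delta'|$. Both intervals have length $k$, and each revisit alone gives a forest.
\begin{itemize}
\item If $|\Delta'|<2k$, the second revisit lies within $3k$ consecutive columns. It therefore misses $I$ or $I+|\Delta|$. Every link of the first revisit then has an end of degree one, and there is no cycle.
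\item If $|\Delta'|\ge2k$, both revisits are matchings, so a cycle would alternate between them. Each of the four intervals meets at most one interval of the other revisit. A cycle thus requires the two left intervals to meet and the two right intervals to meet. Its steps alternate between $+|\Delta|$ and $-|\Delta'|$, and it cannot close.
\end{itemize}
In both cases (F) applies.

Suppose finally that $\Delta'\in\{0,\Delta,-\Delta\}$. The track entered is not shifted, so $g=1$, $\Delta'=-\Delta$, and the track is $(i_w,f_w)$. The second revisit joins columns $z$ and $z+\Delta$ for $c'\le z<c'+k$. If $c'\ge c+k$, the two revisits use distinct values of $z$, and (F) applies.

If $c'<c+k$, we show that the $k$-mer entered consists of new vertices. By (N), it lies to the right of the $k$-mers at which $(i_w,f_w)$ was earlier entered and left. The only other linked symbols that can belong to $\x_{i_w}$ are those of the $k$-mer entered at time $c$ and the $k$-mer left at time $c^*$. They lie in columns $c+\Delta+[0,2k)$, whereas the $k$-mer entered at time $c'$ lies in columns $c+[0,2k)$. These ranges are disjoint. Hence the second revisit attaches $k$ new vertices to a forest, and the lemma follows.

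\end{document}
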